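# A Short Proof that a Distributed Kalman Filter Converges to the Centralized One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of linear time-invariant subsystems, coupled through their measured outputs, in which each node runs its own Kalman filter. Marelli, Zamani and Fu bounded the mean-square distance between the resulting estimate and the centralized one by a combination of two exponentials. We give a short proof of their bound, with the same constants, and show that one exponential suffices. We assume that the initial and noise covariances are positive definite and that the Riccati equation has a steady-state solution, as the statement of their bound also requires. The proof rests on one identity, obtained by applying the orthogonality principle under two different priors. It also bounds the distance by the squared norms of the powers of the steady-state closed-loop matrix, and an example attains this order. Their companion bound on the covariances fails as stated in the arXiv version. We give a counterexample, and prove that bound with the same rate and a larger constant.

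## 1. Introduction

Distributed estimation seeks the accuracy of a centralized estimator using only communication between neighbors. Many schemes do this by running consensus iterations at every time step [5, 11]. Marelli, Zamani and Fu [7] observed that no such iterations are needed when the subsystems interact only through measured outputs. Each node can treat the measurements of its neighbors as known inputs and filter its own state. Their main result [7, Theorem 8] bounds the covariance $\Delta_k$ of the difference between the distributed and centralized predictions by

$$\|\Delta_k\|\le A_\epsilon\psi_\epsilon^k+B_\epsilon\upsilon^k ,$$

with constants that we recall in Section 5. A journal version appeared as [8]. We have worked from the arXiv version [7], and our statement numbers and corrections refer only to it.

The argument in [7] starts from the contraction of the Riccati map in a Riemannian metric, an idea due to Bougerol [2]. It then derives a perturbed recursion for the difference of the estimates and proves a preliminary bound on its solution. Finally, it controls products of time-varying matrices through their Jordan forms and sums a convolution.

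The question belongs to the literature on filters with incorrect initial conditions, where forgetting of the prior is well known; see Ocone and Pardoux [10]. Evaluating a filter under a prior other than the one it was designed for goes back to Nishimura [9] and Heffes [4]. Separating the contribution of the initial state from that of the noise is the basis of Lainiotis' partitioning approach [6]. We use both ideas. The closest work on the covariances is by Del Moral and Horton [3]. They combine a classical formula for the difference of two Riccati solutions with a Floquet-type factorization of the time-varying closed-loop products, obtained from a duality formula under controllability and observability.

Our proof uses a single identity for the mean-square difference of two filters with different priors. Applied to the centralized and distributed filters, it expresses their distance through their sensitivities to the initial state. Applied to either filter and the steady-state one, the mere nonnegativity of the mean square bounds these sensitivities by powers of a constant matrix. This second use replaces both the Jordan form analysis of [7] and the factorization of [3]. No metric contraction or perturbed recursion is needed, and the only facts we import are the textbook properties of the Kalman filter stated in Section 3.

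For positive definite covariances and a Riccati equation with a steady-state solution, we obtain $\|\Delta_k\|\le\zeta\upsilon^k$, where $\zeta$ and $\upsilon$ are the constants of [7]. This implies [7, Theorem 8]. The subsystems and the network may be unstable.

Section 2 gives the model, and Sections 3 and 4 give the two filters. Section 5 contains the proofs. Section 6 presents two examples, one on the sharpness of the rate and one on the covariance bound of [7]. Section 7 concludes, and two elementary matrix inequalities are proved in the Appendix.

## 2. System Description

The network has $N$ subsystems. The $i$-th one, with neighbor set $\mathcal N_i$, obeys

$$x^{(i)}_{k+1}=A^{(i)}x^{(i)}_k+\sum_{j\in\mathcal N_i}L^{(i,j)}y^{(j)}_k+w^{(i)}_k,\qquad y^{(i)}_k=C^{(i)}x^{(i)}_k+v^{(i)}_k. \tag{1}$$

Stacking these equations gives

$$x_{k+1}=Ax_k+Ly_k+w_k,\qquad y_k=Cx_k+v_k. \tag{2}$$

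The vectors $x_0\sim\mathcal N(0,P)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are mutually independent, with $P,Q,R>0$. The matrices $A,C,Q,R$ are block diagonal, whereas $P$ and $L$ need not be. Measurements start at $k=1$, and we put $y_0=0$.

We write $P^\star$ for the block diagonal part of $P$, and $U=C^\top R^{-1}C$. The symbols $\|\cdot\|$ and $\rho(\cdot)$ denote the spectral norm and the spectral radius, and $|a|_S^2=a^\top Sa$. Inequalities between symmetric matrices are in the positive semidefinite order.

## 3. Centralized Kalman Filter

It is convenient to allow an arbitrary initial covariance $S>0$. The *filter started from $S$* has $\hat x^S_{0|0}=0$ and $\Sigma^S_{0|0}=S$. Omitting the superscript, its steps are:

1. **Prediction:**
$$\hat x_{k|k-1}=A\hat x_{k-1|k-1}+Ly_{k-1},\qquad \Sigma_{k|k-1}=A\Sigma_{k-1|k-1}A^\top+Q. \tag{3}$$

2. **Update:**
$$\hat x_{k|k}=\hat x_{k|k-1}+K_k(y_k-C\hat x_{k|k-1}),\qquad \Sigma_{k|k}=(I-K_kC)\Sigma_{k|k-1}, \tag{4}$$
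where $K_k=\Sigma_{k|k-1}C^\top(C\Sigma_{k|k-1}C^\top+R)^{-1}$.

The centralized filter is the one started from $P$. From now on, symbols without a superscript refer to it.

Let $e^S_k=x_k-\hat x^S_{k|k}$. Let $\mathcal E_S$ denote expectation when $x_0\sim\mathcal N(0,S)$ and the noises keep their law, so that the true expectation is $\mathcal E=\mathcal E_P$. We use two standard facts [1].

- *Orthogonality.* Under $\mathcal E_S$, the error $e_k^S$ has covariance $\Sigma^S_{k|k}$ and is uncorrelated with $y_1,\dots,y_k$.
- *Information form.* We have $(\Sigma^S_{k|k})^{-1}=(\Sigma^S_{k|k-1})^{-1}+U$, and hence $I-K^S_kC=I-\Sigma^S_{k|k}U$.

By (2)–(4),

$$e^S_0=x_0,\qquad e^S_k=(I-K^S_kC)(Ae^S_{k-1}+w_{k-1})-K^S_kv_k. \tag{5}$$

We assume that there is a steady-state covariance, that is, a solution $\bar\Sigma>0$ of

$$\bar\Sigma=\left[(A\bar\Sigma A^\top+Q)^{-1}+U\right]^{-1}. \tag{6}$$

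The associated closed-loop matrices are $\bar F=(I-\bar\Sigma U)A$ and $\bar H=A(I-\bar\Sigma U)$. They satisfy $A\bar F^k=\bar H^kA$.

**Remark 1.** These assumptions are no stronger than those of [7], whose constants involve the inverses of $P,Q,R,U$ and the limit of $\Sigma_{k|k}$. Indeed, if $U>0$, the right side of (6) is a continuous, order-preserving function of $\bar\Sigma\ge0$, bounded by $U^{-1}$. Its iterates from $0$ therefore increase to a solution. Theorem 4 shows that any solution of (6) is the limit of $\Sigma_{k|k}$, so our $\bar\Sigma$ is that of [7]. We do not require $U>0$.

## 4. Distributed Kalman Filter

In the scheme of [7], node $i$ runs (3)–(4) with the matrices $A^{(i)},C^{(i)},Q^{(i)},R^{(i)}$ and the known input $\sum_{j\in\mathcal N_i}L^{(i,j)}y^{(j)}_{k-1}$. It starts from the estimate $0$ and the $i$-th diagonal block of $P$. We denote the stacked estimates by $\hat x^\star_{k|l}$, and the block diagonal matrix of local covariances by $\Sigma^\star_{k|l}$.

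When $S$ is block diagonal, so are all the covariances and gains in (3)–(4), and the recursion splits into these local ones. Hence *the distributed filter is the filter started from $P^\star$.*

## 5. Optimality analysis

Let

$$\tilde x_{k|l}=\hat x_{k|l}-\hat x^\star_{k|l},\qquad \Delta_k=\mathcal E\big(\tilde x_{k|k-1}\tilde x_{k|k-1}^\top\big).$$

The vector $\tilde x_{k|l}$ is a difference of two estimation errors. By (3)–(5), neither the errors nor the covariances depend on $L$. We therefore take $L=0$, without loss of generality.

We keep the constants of [7]. Let $\lambda_{\min}$ denote the smallest eigenvalue, and put

$$\sigma=\max\{\|P\|,\|P^\star\|,\|\bar\Sigma\|\},\qquad \omega=\max\{\|P^{-1}\|,\|(P^\star)^{-1}\|,\|\bar\Sigma^{-1}\|\},$$

$$\upsilon_1=\frac{\sigma\|A\|^2}{\sigma\|A\|^2+\lambda_{\min}(Q)},\qquad \upsilon_2=\frac{\omega}{\omega+\lambda_{\min}(U)},\qquad \upsilon=\upsilon_1\upsilon_2<1.$$

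The subscripts are misprinted in [7, (24)], and we follow the proof given there. Finally, let

$$\kappa=e^{\delta}-1,\qquad \delta^2=\sum_j\log^2 s_j,$$

where the $s_j$ are the singular values of $P(P^\star)^{-1}$.

### 5.1. Convergence of $\Sigma^\star_{k|k}$ to $\Sigma_{k|k}$

Fix a time $k\ge0$ and a vector $h$. By (5),

$$h^\top e^S_k=a_S^\top x_0+r_S,$$

where $a_S$ is a deterministic vector and $r_S$ is a linear function of the noises. Thus $a_S$ measures the sensitivity of the error to the initial state. The next lemma carries the whole analysis.

**Lemma 2.** *Let $S,T>0$ and $d=h^\top(\hat x^S_{k|k}-\hat x^T_{k|k})$. Then*

$$\mathcal E_S(d^2)=(a_T-a_S)^\top(S-T)\,a_T, \tag{7}$$

$$h^\top(\Sigma^S_{k|k}-\Sigma^T_{k|k})h=a_S^\top(S-T)\,a_T, \tag{8}$$

$$|a_S|_S^2\le a_T^\top(S+TS^{-1}T)\,a_T. \tag{9}$$

*Proof.* Step 1) Put $\xi=h^\top e^S_k$ and $\eta=h^\top e^T_k$. Then $d=\eta-\xi$ is a linear function of $y_1,\dots,y_k$. Orthogonality, used once for each prior, gives $\mathcal E_S(d\xi)=0$ and $\mathcal E_T(d\eta)=0$. Hence

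$$\mathcal E_S(d^2)=\mathcal E_S(d\eta)-\mathcal E_T(d\eta),\qquad \mathcal E_S(\xi^2)-\mathcal E_T(\eta^2)=\mathcal E_S(\xi\eta)-\mathcal E_T(\xi\eta).$$

The noises are independent of $x_0$ and have the same law under both priors, so their contributions cancel on each right side. The contributions of $x_0$ are the right sides of (7) and (8).

Step 2) Dropping the noise part of $d$ gives $|a_T-a_S|_S^2\le\mathcal E_S(d^2)$. Substituting (7) and expanding, we get

$$|a_S|_S^2+|a_T|_T^2\le a_S^\top(S+T)a_T\le\tfrac12|a_S|_S^2+\tfrac12\,a_T^\top(S+T)S^{-1}(S+T)a_T .$$

The second inequality is $2a^\top b\le a^\top Sa+b^\top S^{-1}b$. Since $(S+T)S^{-1}(S+T)=S+2T+TS^{-1}T$, this is (9). ∎

Formula (8) is the classical expression for the difference of two Riccati solutions; see [3, (7)]. We now choose $T=\bar\Sigma$ in (9).

**Lemma 3.** *Let $W_k=\bar F^k\bar\Sigma(\bar F^k)^\top$. Then $W_k\le\upsilon^k\bar\Sigma$, and*

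$$|a_S|_S^2\le2\sigma\omega\,h^\top W_kh\qquad\text{for } S\in\{P,P^\star\}. \tag{10}$$

*Proof.* Step 1) Let $M=A\bar\Sigma A^\top+Q$. By (6), $\bar\Sigma^{-1}=M^{-1}+U$, so $\bar F=\bar\Sigma M^{-1}A$. Since $A\bar\Sigma A^\top\le\sigma\|A\|^2I$ and $M^{-1}\le\bar\Sigma^{-1}\le\omega I$, Lemma 9 gives $A\bar\Sigma A^\top\le\upsilon_1M$ and $M^{-1}\le\upsilon_2\bar\Sigma^{-1}$. Hence

$$\bar F\bar\Sigma\bar F^\top\le\upsilon_1\bar\Sigma M^{-1}\bar\Sigma\le\upsilon\bar\Sigma, \tag{11}$$

and the first claim follows by iteration.

Step 2) The filter started from $\bar\Sigma$ has a constant gain, so (5) gives $a_{\bar\Sigma}=(\bar F^k)^\top h$. Also, $S\le\sigma I\le\sigma\omega\bar\Sigma$ and $S^{-1}\le\omega I\le\sigma\omega\bar\Sigma^{-1}$. Thus $S+\bar\Sigma S^{-1}\bar\Sigma\le2\sigma\omega\bar\Sigma$, and (9) with $T=\bar\Sigma$ yields (10). ∎

**Theorem 4.** *Suppose that $P,Q,R>0$ and that (6) has a solution. Then $\Sigma_{k|k}$ and $\Sigma^\star_{k|k}$ converge to $\bar\Sigma$, and for all $k\ge0$,*

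$$\|\Sigma_{k|k}-\Sigma^\star_{k|k}\|\le2\kappa\sigma\omega\|\bar\Sigma\|\,\upsilon^k .$$

*Moreover, $\rho(\bar H)^2\le\upsilon<1$.*

*Proof.* By (8), Lemma 10 and Lemma 3,

$$|h^\top(\Sigma_{k|k}-\Sigma^\star_{k|k})h|\le\kappa\,|a_P|_P\,|a_{P^\star}|_{P^\star}\le2\kappa\sigma\omega\,\upsilon^k\,h^\top\bar\Sigma h .$$

This gives the bound. By Lemma 3, the vectors $a_P$, $a_{P^\star}$ and $a_{\bar\Sigma}$ tend to zero as $k\to\infty$, so (8) with $T=\bar\Sigma$ gives the limits. Finally, (11) says that $\|\bar\Sigma^{-1/2}\bar F\bar\Sigma^{1/2}\|^2\le\upsilon$, and $\bar H$ has the same eigenvalues as $\bar F$. ∎

The bound stated in [7, Theorem 5] lacks the factor $2\omega\|\bar\Sigma\|$. Section 6 shows that this factor cannot simply be omitted.

### 5.2. Convergence of $\hat x^\star_{k|k}$ to $\hat x_{k|k}$

As in [7], let

$$\alpha=\kappa^2\omega^2\sigma^2\|A\|^2\big(\sigma\|A\|^2+\|Q\|\big),\qquad \beta=\kappa^2\omega^2\sigma^3\|A\|^2,\qquad \zeta=\big(\sqrt\alpha+\sqrt\beta\big)^2 .$$

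The following is the main result.

**Theorem 5.** *Suppose that $P,Q,R>0$ and that (6) has a solution. Then, for all $k\ge1$,*

$$\mathcal E\big(\tilde x_{k|k}\tilde x_{k|k}^\top\big)\le2\kappa^2\sigma\omega\upsilon_1W_k, \tag{12}$$

$$\|\Delta_k\|\le\zeta\min\big\{\upsilon^k,\ \upsilon\|\bar H^{k-1}\|^2\big\}. \tag{13}$$

*Proof.* Step 1) Let $d=h^\top\tilde x_{k|k}$. Being a linear function of $y_1,\dots,y_k$, it equals $g^\top x_1$, for some vector $g$, plus a linear function of the noises $w_j,v_j$ with $j\ge1$. Since $x_1=Ax_0+w_0$, we have $a_{P^\star}-a_P=A^\top g$. By Lemma 9,

$$|a_{P^\star}-a_P|_P^2=g^\top APA^\top g\le\upsilon_1\,g^\top(APA^\top+Q)g\le\upsilon_1\mathcal E(d^2).$$

Now (7), with $S=P$ and $T=P^\star$, and Lemma 10 give

$$\mathcal E(d^2)\le\kappa\,|a_{P^\star}-a_P|_P\,|a_{P^\star}|_{P^\star}\le\kappa\sqrt{\upsilon_1\mathcal E(d^2)}\;|a_{P^\star}|_{P^\star}.$$

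Hence $\mathcal E(d^2)\le\kappa^2\upsilon_1|a_{P^\star}|^2_{P^\star}$, and (12) follows from (10).

Step 2) We have $\Delta_1=0$ and $\tilde x_{k+1|k}=A\tilde x_{k|k}$. Using (12), together with $W_k\le\upsilon^k\bar\Sigma$ and $A\bar F^k=\bar H^kA$, we get

$$\|\Delta_{k+1}\|\le2\upsilon_1\,c\,\min\{\upsilon^k,\|\bar H^k\|^2\},\qquad c=\kappa^2\sigma\omega\|A\|^2\|\bar\Sigma\| .$$

It remains to compare constants. Since $U\le\bar\Sigma^{-1}\le\omega I$, we have $\upsilon_2\ge\frac12$, and so $\upsilon_1\le2\upsilon$. Also $\sigma\omega\ge1$, $\|\bar\Sigma\|\le\sigma$ and $\|\bar\Sigma\|\le\|A\bar\Sigma A^\top+Q\|\le\sigma\|A\|^2+\|Q\|$. Thus $c\le\alpha$ and $c\le\beta$, which gives $4c\le\zeta$. Therefore $2\upsilon_1c\le\zeta\upsilon$, and (13) follows. ∎

To recover the statement in [7], we recall its remaining constants. Let $H_k=A(I-\Sigma_{k|k}U)$, which tends to $\bar H$ by Theorem 4, and let $\bar H=\bar V\bar J\bar V^{-1}$ be a Jordan decomposition. For $\epsilon>1$ and an integer $k_\epsilon\ge1$, put

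$$\psi_\epsilon=\epsilon\rho(\bar H),\qquad m_\epsilon=\max\{1,\|H_1\|,\dots,\|H_{k_\epsilon-1}\|\},$$

$$\phi_\epsilon=\epsilon\|\bar V\|^2\|\bar V^{-1}\|^2\Big(\frac{m_\epsilon}{\psi_\epsilon}\Big)^{2(k_\epsilon-1)},\qquad \lambda=\sup_{k\ge1}\Big(\zeta+2\sqrt{\zeta\|H_k\|^2\|\Delta_{k-1}\|}\Big),$$

$$A_\epsilon=\frac{\lambda\psi_\epsilon\phi_\epsilon}{\psi_\epsilon-\upsilon},\qquad B_\epsilon=\frac{\lambda\upsilon\phi_\epsilon}{\upsilon-\psi_\epsilon}.$$

Here $\Delta_0=0$, and the last factor of $\phi_\epsilon$ is $1$ when $k_\epsilon=1$. The constants $A_\epsilon$ and $B_\epsilon$ are defined only when $\psi_\epsilon\ne\upsilon$.

**Corollary 6** ([7, Theorem 8]). *Under the assumptions of Theorem 5, $\lambda<\infty$, and for every $\epsilon>1$ with $\psi_\epsilon\neq\upsilon$ there is a $k_\epsilon$ such that*

$$\|\Delta_k\|\le A_\epsilon\psi_\epsilon^k+B_\epsilon\upsilon^k\qquad\text{for all }k\ge1 .$$

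*One can always take $k_\epsilon=1$. If $0<\psi_\epsilon\le1$, any $k_\epsilon$ will do.*

*Proof.* The sequences $H_k$ and $\Delta_k$ are bounded, so $\zeta\le\lambda<\infty$. For the stated choices of $k_\epsilon$ we have $\phi_\epsilon\ge1$. Hence, by (13),

$$A_\epsilon\psi_\epsilon^k+B_\epsilon\upsilon^k=\lambda\phi_\epsilon\sum_{l=0}^k\psi_\epsilon^{\,l}\upsilon^{k-l}\ge\zeta\upsilon^k\ge\|\Delta_k\|. \qquad ∎$$

When $\psi_\epsilon=\upsilon$, the same bound holds with the right side written as this sum.

**Remark 7.** The method also covers a singular $Q\ge0$, because the proof of Lemma 2 needs only $S>0$ and $T\ge0$. Let $\bar\Sigma\ge0$ be a fixed point of the covariance recursion in (3)–(4), with gain $\bar K$, and let $\bar H=A(I-\bar KC)$. In Step 1 of the proof of Theorem 5, replace $\upsilon_1$ by $1$ and use (9) instead of (10). This gives

$$\Delta_{k+1}\le\kappa^2\,\bar H^kA\big(P^\star+\bar\Sigma(P^\star)^{-1}\bar\Sigma\big)A^\top(\bar H^k)^\top .$$

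If $[A,C]$ is detectable and $[A,Q^{1/2}]$ is stabilizable, there is such a fixed point with $\rho(\bar H)<1$ [1, §4.4]. So the convergence is exponential under the hypotheses of [7, Proposition 9] as well.

### 5.3. Block diagonal initial covariance

**Corollary 8** ([7, Corollary 10]). *If $P$ is block diagonal, the distributed and centralized filters coincide.*

*Proof.* By Section 4, both are the filter started from $P=P^\star$. ∎

## 6. Examples

The first example shows that the order $\|\bar H^k\|^2$ in (13) is attained. Take two scalar subsystems with $A=C=Q=R=I_2$. Then $\bar\Sigma=\bar sI_2$, where $\bar s=(\sqrt5-1)/2$, and $\bar H=(1-\bar s)I_2$. Let

$$P=\bar s\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix},\qquad h=\tfrac1{\sqrt2}(1,1)^\top,$$

so that $P^\star=\bar\Sigma$. The vector $h$ is an eigenvector of each $\Sigma_{j|j}$. Its eigenvalues satisfy $t_0=3\bar s/2$ and $t_j=(t_{j-1}+1)/(t_{j-1}+2)$, so they lie in $(\bar s,1)$. By (5) and (7), for $k\ge1$,

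$$h^\top\Delta_{k+1}h=\frac{\bar s}2(1-\bar s)^k\Big[(1-\bar s)^k-\prod_{j=1}^k(1-t_j)\Big]\ge\frac{\bar s\,(t_1-\bar s)}{2(1-\bar s)}\,\|\bar H^k\|^2 .$$

The second example concerns the bound $\|\Sigma_{k|k}-\Sigma^\star_{k|k}\|\le\kappa\sigma\upsilon^k$ of [7, Theorem 5]. Take two subsystems with

$$A^{(i)}=\begin{bmatrix}0&10\\0&0\end{bmatrix},\quad C=I_4,\quad Q=\tfrac1{101}I_4,\quad R=100I_4,\quad P=\begin{bmatrix}I_2&\frac12I_2\\\frac12I_2&I_2\end{bmatrix}.$$

Using $\bar\Sigma\le A\bar\Sigma A^\top+Q$ twice, and $A^2=0$, we get $\bar\Sigma\le AQA^\top+Q\le I_4$. Hence $\sigma=3/2$. Also $\delta^2=2\log^2(3/2)+2\log^22$, so $\kappa<2.2$ and $\kappa\sigma\upsilon<3.3$.

On the other hand, $(1,0,1,0)^\top$ is an eigenvector of $\Sigma_{1|0}$ and of $\Sigma^\star_{1|0}$, with eigenvalues $150+\frac1{101}$ and $100+\frac1{101}$. The update maps an eigenvalue $t$ to $100t/(100+t)$, which gives values above $60$ and below $51$, respectively. Hence $\|\Sigma_{1|1}-\Sigma^\star_{1|1}\|>9$, and the bound fails at $k=1$.

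The same computation contradicts the inequality $\|\Sigma_{k|k}\|\le\sigma$ of [7, Lemma 4], on which the original proof of the main theorem also relies. Corollary 6 shows that the main theorem is nevertheless true as stated.

## 7. Conclusion

The distributed and centralized filters are one recursion started from two priors, and the orthogonality principle compares them directly. For positive definite covariances and a Riccati equation with a steady-state solution, this gives $\|\Delta_k\|\le\zeta\upsilon^k$, and hence the main theorem of [7] with its original constants. The same argument gives the order $\|\bar H^k\|^2$, which cannot be improved in general, and a corrected bound on the covariances.

## Appendix A. Some lemmas

**Lemma 9.** *Let $0\le X\le sI$ and $Y\ge tI$, with $s,t\ge0$ and $s+t>0$. Then $X\le\frac{s}{s+t}(X+Y)$.*

*Proof.* We have $tX\le stI\le sY$. Add $sX$ to both sides. ∎

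**Lemma 10.** *For all vectors $a$ and $b$, $\ |a^\top(P-P^\star)b|\le\kappa\,|a|_P\,|b|_{P^\star}$.*

*Proof.* Let $X=P^{1/2}(P^\star)^{-1/2}$. Then $P^{-1/2}(P-P^\star)(P^\star)^{-1/2}=X-X^{-\top}$, so it suffices to show that $\|X-X^{-\top}\|\le\kappa$. By the singular value decomposition, this norm is $|s-s^{-1}|$ for some singular value $s$ of $X$.

The matrix $X^\top X$ is similar to $P(P^\star)^{-1}$. So $s^2$ is an eigenvalue of $P(P^\star)^{-1}$ and lies between its extreme singular values. Thus $e^{-\delta}\le s^2\le e^\delta$, and $|s-s^{-1}|\le e^{\delta/2}-e^{-\delta/2}\le\kappa$. ∎
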